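# High-SNR Price of Per-Slot Secrecy for Correlated Messages in a Degraded Gaussian Multiple Access Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma used previous messages as keys to keep each slot weakly secret at the full Shannon rates of a multiple access channel. Their users have independent messages. We let the messages come from a correlated finite memoryless source, and determine the cost of this secrecy on the degraded Gaussian channel at high SNR. For two users with maximal correlation $\rho$, the effective received power falls from $P_1+P_2+2\rho\sqrt{P_1P_2}$ to exactly $P_1+P_2+2\rho^2\sqrt{P_1P_2}$. The converse holds at every SNR. For $K$ users, the largest high-SNR rate loss is $\frac12\log\frac{1+\sqrt K}{2}$.

## I. Introduction

In a multiple access wiretap channel (MAC-WT), several users transmit to a receiver, Bob, while an eavesdropper, Eve, listens. Hiding all the messages jointly generally costs rate [3], [4].

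This cost can disappear if the messages need only be hidden a few at a time. For one user, see [5] and [6]. Shah and Sharma [1] studied a slotted two-user MAC-WT in which wiretap coding gives each user a positive rate. By encrypting with previous messages, they reach the Shannon capacity region while hiding the messages of any one slot from all of Eve's observations. In [2] they hide a fixed number of recent slots and also treat Gaussian channels. In both papers the users' messages are independent.

Correlated messages allow correlated channel inputs, and Cover, El Gamal and Salehi [7] showed that this can beat separate source and channel coding. The input correlation is limited by the maximal correlation $\rho$ of the sources [8], [9]. On the Gaussian MAC, Lapidoth and Tinguely [10, Remark 4.1] accordingly bound the useful received power by $P_1+P_2+2\rho\sqrt{P_1P_2}$. Correlated sources over a MAC-WT, with secrecy measured over a whole block, are studied in [11]. A rate loss on the Gaussian MAC caused by a different constraint, privacy of a file demand, is studied in [12].

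In this paper we ask how far the conclusion of [1] extends to correlated messages. Independent one-time pads destroy the correlation between the users. Previous messages are a different kind of key, because they are themselves correlated across users. For finite memoryless sources, weak secrecy and the degraded Gaussian MAC-WT, we prove the following.

1. With two users and per-slot secrecy, the rate is at most $\frac12\log(1+P_1+P_2+2\rho^2\sqrt{P_1P_2})$. This holds for every positive eavesdropper gain, even if each user shares an unlimited independent key with Bob.
2. The gap to this bound vanishes at high SNR, even if every set of $N$ slots must be hidden, for any fixed $N$. The scheme transmits inner products of the current message with previous messages.
3. For $K$ users the high-SNR price of secrecy has a single-letter formula. Its maximum over sources and power ratios is $\frac12\log\frac{1+\sqrt K}{2}$.

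Thus, for two users at high SNR, secrecy is free exactly when $\rho=0$, as in [1], or $\rho=1$. For $0<\rho<1$ the optimal rate lies strictly between the separation rate and the rate without Eve. To our knowledge, neither the $\rho^2$ bound nor a scheme attaining it was known.

Several tools are borrowed. Lemma 1 refines the tensorization of maximal correlation [8], and the sampling step in the converse is Maurey's empirical method. The channel code is of the correlation-preserving kind in [7], [10]. Inner products with imperfectly shared random vectors are used in [13], and permutation ciphers in [14]. Lemma 2 is a conditional central limit theorem in the spirit of [15], [16].

Section II gives the model and the known results we use. Section III states and proves the main theorem, and Section IV concludes. Two lemmas are proved in the Appendix.

## II. Multiple Access Wiretap Channel with Correlated Messages

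Logarithms are natural. There are $K\ge2$ users on the memoryless channel of [4],

$$Y=\sum_{i=1}^K X_i+\xi,\qquad Z=\sqrt g\sum_{i=1}^K X_i+\xi',\qquad 0<g<1, \tag{1}$$

where $\xi,\xi'$ are standard Gaussian. Bob receives $Y$ and Eve receives $Z$. The power vector is $P=(P_1,\dots,P_K)$, with all $P_i>0$.

A source symbol $S=(S_1,\dots,S_K)$ has law $p$ on a finite product set $\mathcal S$. We assume that every letter of each marginal has positive probability. Put $H=H(S)$, and assume $H_{\min}=\min_iH(S_i)>0$.

A slot consists of $n$ channel uses. The message $W_k$ of slot $k$ consists of $m_k$ fresh i.i.d. source symbols, of which user $i$ sees the $i$th components $W_k^{(i)}$. User $i$ also has private randomness $\omega_i$. The $\omega_i$ are independent of each other and of the messages.

**Definition.** An $(n,\epsilon,N)$ scheme consists of numbers $m_k$, encoders and decoders. In slot $k$, user $i$ sends a function of $(W_1^{(i)},\dots,W_k^{(i)},\omega_i)$ with expected energy at most $nP_i$. From $(Y_1^n,\dots,Y_k^n)$, Bob recovers $W_k$ with error probability at most $\epsilon$. Moreover,

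$$I\big((W_l)_{l\in L};Z_1^n,\dots,Z_k^n\big)\le n\epsilon \tag{2}$$

for every $k$ and every $L\subseteq\{1,\dots,k\}$ with $|L|\le N$. The rate of the scheme is $\liminf_k m_kH/n$.

**Definition.** The capacity $C_N(P)$ is the supremum of those $R$ such that, for every $\epsilon>0$, some $(n,\epsilon,N)$ scheme has rate at least $R-\epsilon$.

For $N=0$ there is no secrecy constraint. For $N=1$, (2) is the weak secrecy criterion of [1]. Larger $N$ covers the joint secrecy of consecutive slots proposed in the conclusions of [1].

We use two known results.

**Theorem 1.**

(a) [17], [18]. Take $\ell$ i.i.d. copies of finite random variables $(F_1,\dots,F_K,O)$. Suppose $\sum_{i\in\mathcal I}R_i>H(F_{\mathcal I}\mid F_{\mathcal I^c},O)$ for every nonempty $\mathcal I$. Then each $F_i^\ell$ can be encoded separately into $\lceil \ell R_i/\log2\rceil$ bits, so that a decoder holding $O^\ell$ recovers all of them with error probability tending to zero.

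(b) [19]. If only user $i$ transmits on (1), a uniform message of any rate below $\frac12\log\frac{1+P_i}{1+gP_i}$ can be sent with vanishing error probability and vanishing leakage rate. $\square$

We need (b) for nonuniform data. Start with a code of power $P_i/4$. Discard each message $w$ whose expected energy, error probability or divergence $D(P_{Z^n|w}\|P_{Z^n})$ exceeds four times its average. At least a quarter of the messages remain.

Hence there is $R_s>0$ such that, for large $n$, each user has a code of rate at least $R_s$ in which *every* message meets the power constraint, has error probability $o(1)$, and satisfies

$$D(P_{Z^n|w}\|P_0)=o(n) \tag{3}$$

for one law $P_0$. These bounds are uniform in $w$.

## III. Secrecy Capacity with Correlated Messages

Let $S,S'$ be independent with law $p$, and let $Q$ be an independent time-sharing variable. Define

$$G_1(P)=\sup\ \mathbb E\Big(\sum_i\varphi_i(S_i,Q)\Big)^2,\qquad G_2(P)=\sup\ \mathbb E\Big(\sum_i\kappa_i(S_i,S_i',Q)\Big)^2. \tag{4}$$

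The first supremum is over $Q$ and real functions with $\mathbb E[\varphi_i|Q]=0$ and $\mathbb E\varphi_i^2\le P_i$. The second is over $Q$ and real kernels with $\mathbb E\kappa_i^2\le P_i$ that are *doubly centred*:

$$\mathbb E[\kappa_i\mid S_i,Q]=\mathbb E[\kappa_i\mid S_i',Q]=0 .$$

By Carathéodory's theorem, a finite-valued $Q$ suffices. Both functions extend to nonnegative power vectors. They are nondecreasing, homogeneous of degree one and, by time sharing, concave. Hence they are superadditive.

Including $S'$ in $Q$ shows that $G_1\ge G_2$. Multiplying the kernels by independent signs included in $Q$ shows that $G_2(P)\ge\sum_iP_i$.

**Theorem 2.** Consider the channel (1) and a source as in Section II, and fix $N\ge1$.

(a) At every power vector, $C_N(P)\le\frac12\log(1+G_2(P))$.

(b) As $\gamma\to\infty$,
$$C_N(\gamma P)=\tfrac12\log\big(\gamma G_2(P)\big)+o(1).$$

(c) Statements (a) and (b) hold for $C_0$ with $G_1$ in place of $G_2$.

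Part (c) is the benchmark without Eve. For two users its upper bound is the maximal correlation bound of [10].

**Corollary 1.** The high-SNR price of secrecy is

$$\Delta=\lim_{\gamma\to\infty}\big[C_0(\gamma P)-C_N(\gamma P)\big]=\tfrac12\log\frac{G_1(P)}{G_2(P)}.$$

(i) If $K=2$ and $\rho$ is the maximal correlation of $(S_1,S_2)$, then

$$G_1=P_1+P_2+2\rho\sqrt{P_1P_2},\qquad G_2=P_1+P_2+2\rho^2\sqrt{P_1P_2}. \tag{5}$$

In particular, $\Delta=0$ if and only if $\rho\in\{0,1\}$.

(ii) For $K$ users, the maximum of $\Delta$ over sources and power vectors is $\frac12\log\frac{1+\sqrt K}{2}$.

*Proof of Theorem 2.*

***Converse.*** Fix a slot $k$ and write

$$W=W_k,\qquad \Pi=(W_1,\dots,W_{k-1},\omega_1,\dots,\omega_K).$$

These are independent. Let $X\in\mathbb R^n$ be the sum of the inputs in slot $k$.

**Lemma 1.** Any encoders meeting the power constraints satisfy

$$\mathbb E\|X-\mathbb E[X|\Pi]\|^2\le nG_1(P),$$
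$$\mathbb E\big\|X-\mathbb E[X|\Pi]-\mathbb E[X|W]+\mathbb EX\big\|^2\le nG_2(P).$$

The proof is in the Appendix.

Give $\Pi$ to Bob. Conditionally on $\Pi$, his earlier outputs are independent of $(W,Y_k^n)$. For $\epsilon\le\frac12$, Fano's inequality gives

$$m_kH\le I(W;Y_k^n\mid\Pi)+h_2(\epsilon)+\epsilon m_k\log|\mathcal S|, \tag{6}$$

where $h_2$ is binary entropy. The first bound of Lemma 1 and the Gaussian maximum entropy bound now prove the upper bound in (c).

For (a), we show that secrecy makes the term $\mathbb E[X|W]$ useless to Bob, although it need not be small. Eve's estimate $\hat X=Z_k^n/\sqrt g$ satisfies

$$\mathbb E[\hat X|W]=\mathbb E[X|W],\qquad \mathbb E\|\hat X\|^2\le nc,\qquad I(W;\hat X)\le n\epsilon, \tag{7}$$

with $c=(\sum_i\sqrt{P_i})^2+1/g$.

Fix an integer $r$. Given $W$, draw $T=(\hat X_1,\dots,\hat X_r)$ i.i.d. from $P_{\hat X|W}$, independently of everything else. Conditional independence gives $I(W;T)\le rn\epsilon$. Also, $(W,T)$ is independent of $\Pi$. Put

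$$\mu=\mathbb E[X|\Pi]-\mathbb EX+\frac1r\sum_{j=1}^r\hat X_j ,$$

which is a function of $(\Pi,T)$.

The vector $X-\mu$ is the sum of the second residual in Lemma 1 and $\mathbb E[X|W]-\frac1r\sum_j\hat X_j$. The latter has mean zero given $(W,\Pi)$, so the two are orthogonal. Its second moment is at most $nc/r$. Therefore

$$\mathbb E\|X-\mu\|^2\le n\big(G_2(P)+c/r\big). \tag{8}$$

Bob's noise is independent of $(W,\Pi,T)$. Hence

$$
\begin{aligned}
I(W;Y_k^n\mid\Pi)&\le I(W;T)+I(W;Y_k^n\mid\Pi,T)\\
&\le rn\epsilon+h(Y_k^n-\mu)-\tfrac n2\log(2\pi e)\\
&\le rn\epsilon+\tfrac n2\log\big(1+G_2(P)+c/r\big).
\end{aligned}\tag{9}
$$

Insert (9) in (6), let $\epsilon\to0$, and then let $r\to\infty$. This proves (a).

***Inner products with previous messages.*** We turn to (b). Fix $\eta\in(0,1)$. Choose doubly centred kernels with $\mathbb E\kappa_i^2<P_i$ and

$$G:=\mathbb E\Big(\sum_i\kappa_i\Big)^2> e^{-2\eta}G_2(P).$$

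By rational approximation we may take $Q$ uniform on $\{1,\dots,q\}$. Group $q$ source symbols into one and use the kernels $q^{-1/2}\sum_{t\le q}\kappa_i(s_t,s_t',t)$. These are doubly centred and have the same second moments. Grouping does not change the rate of a scheme. So we assume from now on that there is no $Q$, and $p,\mathcal S,H,H_{\min}$ refer to the grouped source.

For an integer $b\ge1$, define the quantizer

$$[x]_b=\operatorname{sign}(x)\min\{b,\lfloor b|x|\rfloor/b\}.$$

It satisfies $|[x]_b|\le|x|$ and takes $e^\lambda$ values, where $\lambda=\log(2b^2+1)$.

A *sub-block* consists of a message string $\mathbf S=(S(1),\dots,S(d))$ and an independent $d'\times d$ key array $A=(A(j,t))$ of i.i.d. source symbols. The rows of $A$ will be taken from previous messages. User $i$ computes

$$V_{i,j}=\Big[\frac1{\sqrt d}\sum_{t=1}^d\kappa_i\big(S_i(t),A_i(j,t)\big)\Big]_b,\qquad j=1,\dots,d'. \tag{10}$$

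For a product kernel this is a quantized inner product. We have $\mathbb EV_{i,j}^2\le\mathbb E\kappa_i^2$. Let $U\in\mathbb R^{d'}$ have entries $U_j=\sum_iV_{i,j}$.

**Lemma 2.** For all $\sigma,\eta>0$ there are $b$, $d_0$ and $\alpha\in(0,1]$ such that, whenever $d_0\le d'\le\alpha d$,

$$h(U+\sigma\zeta\mid A)\ge d'\big(\tfrac12\log(2\pi eG)-\eta\big),$$

where $\zeta$ is an independent standard Gaussian vector. The same holds if the entries of $A$ have another finite law, provided the kernels are doubly centred and $G>0$ under that law.

The proof is in the Appendix.

Fix $\sigma^2=\frac12\min_i(P_i-\mathbb E\kappa_i^2)$ and take $b,d_0,\alpha$ from Lemma 2. None of these depends on $\gamma$. Choose a rational $M$ with

$$\tfrac12\log(\gamma G)-3\eta\le MH\le\tfrac12\log(\gamma G)-2\eta. \tag{11}$$

Then $M\to\infty$ with $\gamma$. So for all large $\gamma$ we have $M\ge1/\alpha$ and

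$$MH-\frac{MH_{\min}}K+(K+1)\lambda+1<\tfrac12\log\frac{\gamma\sigma^2}{2e}. \tag{12}$$

Fix such a $\gamma$. We will show that $C_N(\gamma P)\ge MH$. Since $MH\ge\frac12\log(\gamma G_2(P))-4\eta$, this and (a) prove (b).

Take $d'\ge d_0$ with $d=Md'$ an integer, and take $0<\delta<\eta/(K+1)$.

***The keyed code.*** This code sends $\ell$ independent sub-blocks in $n_2=\ell d'$ channel uses. For now, assume that Bob knows their key arrays and shares an independent uniform pad with each user.

For one sub-block, let $R_i-\delta$ be the average, over all orderings of the users, of

$$H(\mathbf S_i\mid(\mathbf S_j)_{j\text{ before }i},V,A).$$

By the chain rule, these rates satisfy Theorem 1(a) with $O=(V,A)$, and

$$\sum_iR_i=H(\mathbf S|V,A)+K\delta=dH-H(V|A)+K\delta. \tag{13}$$

User $i$ comes first in a fraction $1/K$ of the orderings, and $H(V)\le Kd'\lambda$. Hence

$$R_i\ge dH_{\min}/K-d'\lambda. \tag{14}$$

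User $i$ computes the index $B_i$ of Theorem 1(a) and XORs it with its pad to get $\tilde B_i$. Let $\mathcal B$ be the set of index tuples. The *label* of user $i$ is $\theta_i=(v_i,\tilde b_i)$, where $v_i\in\mathbb R^{n_2}$ lists its values (10) over all $\ell$ sub-blocks.

For each user and each possible label, draw an independent vector $D_i(\theta_i)\sim\mathcal N(0,\gamma\sigma^2I_{n_2})$. User $i$ sends

$$x_i(\theta_i)=\sqrt\gamma\,v_i+D_i(\theta_i).$$

Write $x(\theta)=\sum_ix_i(\theta_i)$. Given the arrays $a$, the label tuple has law $\Pr(\theta|a)=\Pr(v|a)/|\mathcal B|$. Let $f_0$ be the standard Gaussian density on $\mathbb R^{n_2}$. Let $f(y|v)$ be the density of $\mathcal N(\sqrt\gamma\sum_iv_i,(1+K\gamma\sigma^2)I)$, and put $f(y|a)=\sum_v\Pr(v|a)f(y|v)$.

Bob looks for a unique $\theta$ satisfying

$$\|y-x(\theta)\|^2\le2n_2,\qquad \frac{\Pr(\theta|a)\,f_0(y-x(\theta))}{f(y|a)}\ge e^{\ell\delta}. \tag{15}$$

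We bound three error events, averaging over the codebook and letting $\ell\to\infty$.

1. *The true tuple fails.* The first test holds with probability tending to one. The logarithm of the ratio in (15), divided by $\ell$, converges in probability by the law of large numbers over sub-blocks. By (13), Lemma 2 and (11), its limit is
$$
\begin{aligned}
&h(Y^{d'}|A)-\tfrac{d'}2\log(2\pi e)-H(V|A)-\sum_iR_i\\
&\qquad\ge d'\big(\tfrac12\log(\gamma G)-\eta\big)-dH-K\delta\ \ge\ d'\eta-K\delta>\delta .
\end{aligned}
$$
Here we used that $Y^{d'}$ is distributed as $\sqrt\gamma(U+\sigma\zeta)$ plus further independent noise.

2. *A tuple $\theta'$ with every label wrong passes.* Its Gaussian vectors are independent of the arrays, the true labels and the output. Conditionally on these, $\mathbb Ef_0(y-x(\theta'))=f(y|v')$. By Markov's inequality, $\theta'$ passes with probability at most $e^{-\ell\delta}\Pr(\theta'|a)f(y|v')/f(y|a)$. The sum over $\theta'$ is at most $e^{-\ell\delta}$.

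3. *A wrong tuple with some correct label passes.* It contains at least one fresh Gaussian vector, whose density is at most $(2\pi\gamma\sigma^2)^{-n_2/2}$. A ball of radius $\sqrt{2n_2}$ has volume at most $(4\pi e)^{n_2/2}$. So the first test is passed with probability at most $(2e/(\gamma\sigma^2))^{n_2/2}$. By (13) and (14), the number of such tuples is at most
$$K2^K\exp\big\{n_2\big(MH-MH_{\min}/K+(K+1)\lambda+1\big)\big\}.$$
The union bound tends to zero by (12).

Having found $\theta$, Bob removes the pads and applies the decoder of Theorem 1(a).

Also, $\|x_i(\theta_i)\|^2/n_2$ converges in probability to $\gamma(\mathbb EV_{i,1}^2+\sigma^2)<\gamma P_i$. Replace every codeword of energy above $n_2\gamma P_i$ by zero. This adds $o(1)$ to the error probability. We now fix one codebook whose error probability is $o(1)$.

***Supplying the keys.*** As in [1], a slot has a wiretap-coded first part of length $n_1$ and a keyed second part of length $n_2$. Correspondingly, $W_k=(W_{k,1},W_{k,2})$. Group the slots into frames of $J=d'J'\ge N$ slots, and let $J'$ divide $\ell$. The first parts of one frame supply all the keys for the second parts of the next. The second parts of the first frame are idle.

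All $J$ slots of a frame use the same $\ell$ key arrays. Split these arrays into $J'$ equal groups, and index the slots of the preceding frame by pairs $(j,j')$ with $j\le d'$ and $j'\le J'$. The message $W_{k,1}$ of slot $(j,j')$ has $\ell d/J'$ source symbols, and it forms row $j$ of every array in group $j'$. Thus **each slot supplies at most one row of any array**.

For the pads of a frame, user $i$ privately draws a uniform polynomial of degree less than $N$ over the field of size $2^{\lceil\ell R_i/\log2\rceil}$. Its values at $J$ distinct points are the $J$ pads. The field is large enough once $\ell$ is large. By interpolation, any $N$ of these pads are independent and uniform. The coefficient bits are split evenly among the slots of the preceding frame.

In the first part of slot $k$, the users take turns sending $W_{k,1}^{(i)}$ and their coefficient bits with the codes in (3). For large $\ell$ this requires

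$$n_1\le c'\ell/J, \tag{16}$$

where $c'$ does not depend on $J$, $\delta$ or $\ell$.

Decoding a slot involves one keyed block and at most $(J+1)K$ wiretap codewords. So the error probability tends to zero as $\ell\to\infty$, uniformly in $k$. The power constraints hold in every slot.

***Leakage rate analysis.*** An *epoch* consists of the first parts of one frame and the second parts of the next. Different epochs are independent, so their leakages add. A set $L$ of at most $N$ slots meets at most $2N$ epochs.

Fix an epoch, and let $\Xi$ be the portion of $(W_l)_{l\in L}$ in it. Let $\mathbf A$ be its arrays and $Z'$ be Eve's outputs in its first parts. Let $\mathbf V=(\mathbf V_k)$, $\mathbf B=(\mathbf B_k)$ and $\tilde{\mathbf B}=(\tilde{\mathbf B}_k)$ collect the values (10), the indices and the ciphertexts of its $J$ second parts.

Eve's outputs in the second parts are generated from $(\mathbf V,\tilde{\mathbf B})$ and independent noise. The leakage of the epoch is therefore at most

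$$I(\Xi;\mathbf V)+I(\Xi;\tilde{\mathbf B}\mid\mathbf V)+I(\Xi;Z'\mid\mathbf V,\tilde{\mathbf B})=:I_1+I_2+I_3.$$

*The term $I_1$.* The $\ell$ sub-block positions are independent, so consider one of them. Stack its $d'$ key rows and its $J$ message strings into a matrix with $d$ i.i.d. columns. Permuting these columns changes neither the law of the matrix nor any of the sums (10).

The variable $\Xi$ contains at most $N$ rows of this matrix. By the symmetry just noted, the conditional law of all the sums, given these rows, depends only on the joint type of these rows. There are at most $(d+1)^{|\mathcal S|^N}$ such types. Hence

$$I_1\le\ell\,|\mathcal S|^N\log(d+1).$$

*The term $I_2$.* Let $L'$ be the slots of $L$ whose second parts lie in the epoch, and put $\Omega=(\mathbf A,\mathbf V,(W_{k,2})_{k\in L'})$. This determines $(\Xi,\mathbf V)$.

Given $\Omega$, the ciphertexts of the slots in $L'$ are jointly uniform, because $|L'|\le N$. For the remaining ciphertexts, we condition on all the pads and use the independence of the second-part messages given $\mathbf A$. This gives

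$$H(\tilde{\mathbf B}\mid\Omega)\ge|L'|\log|\mathcal B|+\sum_{k\notin L'}H(\mathbf B_k\mid\mathbf V_k,\mathbf A).$$

By Theorem 1(a), Fano's inequality and (13),

$$H(\mathbf B_k\mid\mathbf V_k,\mathbf A)=H(W_{k,2}\mid\mathbf V_k,\mathbf A)-o(\ell)=\log|\mathcal B|-K\delta\ell-o(\ell).$$

Consequently,

$$I_2\le J\log|\mathcal B|-H(\tilde{\mathbf B}\mid\Omega)\le JK\delta\ell+o(\ell).$$

*The term $I_3$.* The output $Z'$ depends on the messages and pads only through the wiretap-coded data. Since (3) holds for every value of these data, $I_3\le J\cdot o(n_1)=o(\ell)$.

Combining the three bounds, the left side of (2), divided by $n$, is at most

$$2N\Big(\frac{|\mathcal S|^N\log(Md'+1)}{d'}+\frac{JK\delta}{d'}\Big)+o(1), \tag{17}$$

uniformly in $k$ and $L$. By (16), the rate is at least $MH/(1+c'/(Jd'))$.

Given $\epsilon$, choose in order $d'$ large, $J$ large, $\delta$ small and $\ell$ large. Then (17) and the error probability are below $\epsilon$, and the rate exceeds $MH-\epsilon$. This proves (b).

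***Achievability without Eve.*** Take nearly optimal functions $\varphi_i$ in (4), and remove $Q$ as before. Let each entry of $A$ be a uniform sign common to all users, and put $\kappa_i(s,a)=a\varphi_i(s)$. These kernels are doubly centred, with $G=\mathbb E(\sum_i\varphi_i)^2$.

Use the keyed code alone. Treat the arrays and pads as part of the random codebook, and fix a good realization. This proves (c). $\square$

*Proof of Corollary 1.* The formula for $\Delta$ follows from Theorem 2.

(i) Let $\mathsf T$ be the conditional expectation operator from centred functions of $S_2$ to centred functions of $S_1$. Its $L^2$ norm is $\rho$, by the definition of maximal correlation. For each value of $Q$,

$$\mathbb E\varphi_1\varphi_2=\langle\varphi_1,\mathsf T\varphi_2\rangle,\qquad \mathbb E\kappa_1\kappa_2=\langle\kappa_1,(\mathsf T\otimes\mathsf T)\kappa_2\rangle .$$

Since $\|\mathsf T\otimes\mathsf T\|=\rho^2$, Cauchy–Schwarz gives the upper bounds in (5). Let $\psi_1,\psi_2$ be centred unit-variance functions attaining $\rho$. Then $\varphi_i=\sqrt{P_i}\,\psi_i(S_i)$ and $\kappa_i=\sqrt{P_i}\,\psi_i(S_i)\psi_i(S_i')$ give equality.

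(ii) Take admissible $\varphi_i$ and condition on $Q$. Let $a_i$ be their standard deviations and $r_{ij}$ their correlation coefficients. Put $\kappa_i=\varphi_i(S_i)\varphi_i(S_i')/a_i$, omitting users with $a_i=0$. These kernels are doubly centred, with variances $a_i^2$ and correlation coefficients $r_{ij}^2$.

Let $\tau=(1+\sqrt K)/2$, so that $1+(K-1)/(4\tau)=\tau$. Using $r\le\tau r^2+1/(4\tau)$ and $\sum_{i\ne j}a_ia_j\le(K-1)\sum_ia_i^2$, we get

$$\sum_ia_i^2+\sum_{i\ne j}a_ia_jr_{ij}\le\tau\Big(\sum_ia_i^2+\sum_{i\ne j}a_ia_jr_{ij}^2\Big).$$

Averaging over $Q$ gives $G_1\le\tau G_2$.

For equality, let $S_i$ be a common uniform sign multiplied by an independent sign of mean $\sqrt\rho$, and let $P_i=1$. Given $Q$, every admissible $\varphi_i$ is a multiple of $S_i$, and every admissible $\kappa_i$ is a multiple of $S_iS_i'$. Hence

$$G_1=K\big(1+(K-1)\rho\big),\qquad G_2=K\big(1+(K-1)\rho^2\big).$$

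At $\rho=1/(1+\sqrt K)$ their ratio is $\tau$. $\square$

### A. A note about finite alphabets

Secrecy also costs rate on a finite channel of the kind considered in [1]. Let $X_i\in\{-\frac12,\frac12\}$ and $Y=X_1+X_2$. Eve sees $Y$ with probability $g\in(0,1)$ and an erasure otherwise.

Take the source of [7], which is uniform on $\{(0,0),(0,1),(1,1)\}$ and has $\rho=\frac12$. Uncoded transmission gives $C_0=\log3$.

Now impose (2) with $N=1$. Let each coordinate of $\hat X$ be $Y/g$ when it is seen and zero otherwise. Then (7) holds with $c=1/g$. Since $P_1=P_2=\frac14$, (8) holds with $G_2=\frac58$. For $0\le\beta\le\frac12$ and real $x$,

$$\sum_{y\in\{-1,0,1\}}e^{-\beta(y-x)^2}=e^{-\beta x^2}\big(1+2e^{-\beta}\cosh2\beta x\big)\le1+2e^{-\beta},$$

because $\cosh 2\beta x\le e^{2\beta^2x^2}$. Gibbs' inequality therefore gives

$$H(Y_k^n\mid\Pi,T)\le\beta\,\mathbb E\|Y_k^n-\mu\|^2+n\log(1+2e^{-\beta}).$$

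Take $\beta=\log\frac65$, and use (6) and the first line of (9). For every $g\in(0,1)$ we obtain

$$C_1\le\tfrac58\log\tfrac65+\log\tfrac83<1.095<\log3 .$$

### B. A note about keys and stronger secrecy

The converse gives every $\omega_i$ to Bob. So Theorem 2(a) still holds when each user shares an unlimited independent key with him.

A secret key common to *all* users and Bob acts differently. It can supply the sign arrays used in part (c), at a cost of at most $d/J$ bits per channel use. The leakage analysis is unchanged, since the columns remain i.i.d. Thus a common key of any positive rate achieves $\frac12\log(\gamma G_1(P))-o(1)$ under (2).

Our scheme is proved only for weak secrecy. Under strong secrecy, with $\epsilon$ in place of $n\epsilon$ in (2), the converse remains valid. We do not prove that it is tight.

## IV. Conclusions

We have determined how far the free secrecy of [1] extends to correlated finite memoryless sources on the degraded Gaussian MAC-WT at high SNR. Under per-slot secrecy, the useful coherent part of the signal must depend on both current and previous messages. For two users each contributes a factor $\rho$, and inner products with previous messages attain the resulting $\rho^2$. For $K$ users the worst-case loss is $\frac12\log\frac{1+\sqrt K}{2}$, which is unbounded in $K$. The capacity at finite SNR and the high-SNR value under strong secrecy remain open.

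## Appendix

### Proof of Lemma 1

List the symbols of $W$ as $S(1),\dots,S(m)$, and those of the earlier messages as $S'(1),\dots,S'(m')$. Define the following averaging operators.

- For $0\le t\le m$, $\mathsf E_t$ averages over $S(t+1),\dots,S(m)$.
- For $0\le u\le m'$, $\mathsf F_u$ averages over $S'(u+1),\dots,S'(m')$.
- $\mathsf F_{-1}$ averages over all of $\Pi$.

These are commuting orthogonal projections. Each maps a function of user $i$'s variables to a function of user $i$'s variables. The projections

$$\mathsf D_{t,u}=(\mathsf E_t-\mathsf E_{t-1})(\mathsf F_u-\mathsf F_{u-1}),\qquad 1\le t\le m,\quad 0\le u\le m',$$

are mutually orthogonal. By telescoping,

$$\sum_{t,u}\mathsf D_{t,u}X=X-\mathbb E[X|\Pi]-\mathbb E[X|W]+\mathbb EX .$$

Fix one channel use, with scalar inputs $x_1,\dots,x_K$. We claim that

$$\mathbb E\Big(\sum_i\mathsf D_{t,u}x_i\Big)^2\le G_2\Big(\big(\mathbb E(\mathsf D_{t,u}x_i)^2\big)_{i\le K}\Big). \tag{18}$$

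For $u\ge1$, let $Q$ consist of $S(1),\dots,S(t-1)$, $S'(1),\dots,S'(u-1)$ and all the $\omega_i$. This is independent of $(S(t),S'(u))$. Each $\mathsf D_{t,u}x_i$ is a doubly centred kernel in $(S_i(t),S_i'(u),Q)$, so (18) follows from (4).

For $u=0$, $\mathsf D_{t,0}x_i$ is a function of $(W,\omega_i)$ with mean zero given $W$. These variables are uncorrelated across users. So the left side of (18) is the sum of their variances, and (18) follows from $G_2(P)\ge\sum_iP_i$.

Sum (18) over $t$, $u$ and the $n$ channel uses. By Bessel's inequality, user $i$'s variances add up to at most $nP_i$. Superadditivity, monotonicity and homogeneity of $G_2$ give the second bound of the lemma.

For the first bound, use the projections $\mathsf E_t-\mathsf E_{t-1}$ alone, with $Q=(\Pi,S(1),\dots,S(t-1))$. Each component is an admissible function for $G_1$, and the same summation applies. $\square$

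### Proof of Lemma 2

*One coordinate.* Let $\Gamma$ be a centred Gaussian vector with covariance $\Sigma=(\mathbb E\kappa_i\kappa_j)_{i,j}$, and put $U_*=\sum_i[\Gamma_i]_b$. As $b\to\infty$, $U_*$ converges almost surely to $\sum_i\Gamma_i\sim\mathcal N(0,G)$.

We have $h(U_*+\sigma\zeta_1)=I(U_*;U_*+\sigma\zeta_1)+h(\sigma\zeta_1)$, and mutual information is lower semicontinuous under weak convergence. So the lower limit of this entropy is at least $\frac12\log(2\pi e(G+\sigma^2))$. Fix $b$ for which the entropy exceeds $\frac12\log(2\pi eG)$.

Let $\mathcal U$ be the finite set of sums of $K$ quantizer values. Let $\nu$ and $\nu_d$ be the laws of $U_*$ and $U_1$ on $\mathcal U$. The quantizer has finitely many discontinuities and none at zero, so it is almost surely continuous at each $\Gamma_i$. The central limit theorem gives $\nu_d\to\nu$. Hence, for large $d$,

$$h(U_1+\sigma\zeta_1)\ge\tfrac12\log(2\pi eG). \tag{19}$$

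*Near independence given the array.* Choose a strictly positive law $\tilde\nu$ on $\mathcal U$ with $\tilde\nu\ge e^{-\eta/4}\nu$. For strings $s,s'\in\mathcal S^d$, put

$$\Psi(s,s')=\sum_{u\in\mathcal U}\frac{\Pr\{U_1(s)=U_1(s')=u\}}{\tilde\nu(u)},$$

where $U_1(s)$ and $U_1(s')$ are computed with the same random key row.

Suppose $d\to\infty$ and the joint type of $(s,s')$ tends to $p\times p$. The $2K$ unquantized sums in (10) for $s$ and $s'$ form a normalized sum of independent bounded vectors. These vectors have mean zero, because the kernels are centred in their second argument.

The covariance of this sum tends to a matrix with two diagonal blocks $\Sigma$. The off-diagonal blocks tend to $\mathbb E[\kappa_i(S_i,A_i)\kappa_j(S'_j,A_j)]$, where $S$, $S'$ and the key symbol are independent. This is zero, because the kernels are centred in their first argument.

By the Lindeberg central limit theorem, $(U_1(s),U_1(s'))$ converges in law to $\nu\times\nu$. Thus

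$$\Psi(s,s')\to\sum_u\frac{\nu(u)^2}{\tilde\nu(u)}\le e^{\eta/4}.$$

This holds along every such sequence. Hence there is a neighbourhood of $p\times p$ such that, for all large $d$, $\Psi\le e^{\eta/2}$ whenever the joint type lies in it.

For two independent source strings $\mathbf S,\mathbf S'$, the joint type falls outside this neighbourhood with probability at most $e^{-c_0d}$, for some $c_0>0$ and all large $d$. In all cases $\Psi\le\Psi_0:=1/\min_u\tilde\nu(u)$. Take $\alpha=\min\{1,c_0/\log\Psi_0\}$.

The rows of $A$ are independent. By Jensen's inequality, for $d'\le\alpha d$ with $d'$ large,

$$
\begin{aligned}
\mathbb E\,D\big(P_{U|A}\,\|\,\tilde\nu^{\otimes d'}\big)
&\le\log\mathbb E\sum_{\mathbf u}\frac{P_{U|A}(\mathbf u)^2}{\tilde\nu^{\otimes d'}(\mathbf u)}
=\log\mathbb E\,\Psi(\mathbf S,\mathbf S')^{d'}\\
&\le\log\big(e^{\eta d'/2}+\Psi_0^{d'}e^{-c_0d}\big)\le\log\big(e^{\eta d'/2}+1\big)\le\eta d'.
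\end{aligned}
$$

Every $U_j$ has law $\nu_d$, so replacing $\tilde\nu$ by $\nu_d$ lowers the left side by $d'D(\nu_d\|\tilde\nu)\ge0$. Adding the noise $\sigma\zeta$ cannot increase the divergence. The resulting divergence equals

$$d'\,h(U_1+\sigma\zeta_1)-h(U+\sigma\zeta\mid A),$$

so this quantity is at most $\eta d'$. Together with (19), this proves the lemma. The argument used only that the key symbols have a finite law under which the kernels are doubly centred and $G>0$. $\square$
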